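# Feedback, Hidden Relationships, and the Price of Sparsity-Invariant Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Amour and Airoldi make inferences about sparse networks comparable across samples by treating the graph of underlying relationships as an unknown nuisance. For conditionally independent pairs, and under an assumed lower bound on information, this costs a constant factor in variance relative to an oracle that knows the graph. We ask what determines that factor, and whether it remains finite when interactions feed back into the covariates.

We answer both questions for the hazard of a first interaction when the covariates take finitely many values. One system of linear equations identifies every hazard, whatever the relationship graph and the feedback mechanism. Suppose that a related pair interacts during the study with probability of order $\delta$. Then the minimax variance inflation in a given covariate state has exact order $\delta^{-(\ell+1)}$, where $\ell$ is the largest number of distinct states that a pair can visit starting from that state. Without feedback the exponent is 2, however the covariates move. With infinitely many states, identification can fail altogether.

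## 1 Introduction

Most pairs of actors in a large social network never have an opportunity to interact. D'Amour and Airoldi [6] represent this with an unobserved relationship graph $R$. Unrelated pairs are silent, and related pairs interact independently given their covariates. In such a conditionally independent relationship (CIR) process, conditioning on the set of active pairs removes $R$ from the likelihood. The resulting truncated estimator has the same target in every sample, however sparse $R$ is.

Theorem 4 of [6] compares this estimator with an oracle that observes $R$. The loss is bounded by a constant, provided that each active pair is assumed to carry a fixed amount of information. The theorem does not say which features of a study make the constant large.

Conditional independence also excludes many of the covariates that investigators care about. Inventors may join the same firm because they have collaborated, and one collaboration can give another pair a common collaborator. We call any dependence of covariates on earlier interactions *feedback*. In this setting a covariate can predict interaction for two reasons: it may raise the hazard of related pairs, or it may reveal which pairs are related. This paper determines how much data is needed to tell these apart.

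### 1.1 A running example: triadic closure

Put a pair in state 2 once its members have a common collaborator, and in state 1 before that. A related pair in state $s$ first interacts with hazard $\lambda_s$. We observe the window $[0,T]$ and want the closure effect $\lambda_2/\lambda_1$.

The truncated likelihood in Equation 28 of [6] uses the history that would have occurred had the pair stayed silent. Under feedback that history is unobserved. The obvious substitute is the observed covariate path. An active pair with first interaction time $\tau$ and cumulative hazard $\Lambda$ then contributes

$$\lambda_{X(\tau)}\,e^{-\Lambda(\tau)}\big/\big(1-e^{-\Lambda(T)}\big).$$

This substitute can erase the effect entirely. Let $R$ be a union of disjoint triangles. Then $\lambda_2$ enters only through triangles in which all three pairs interact. As $T\to0$, the three times in such a triangle, divided by $T$, converge to uniform order statistics $t_1<t_2<t_3$. Up to a constant, the triangle's expected log-likelihood at a candidate ratio $r$ converges to

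$$\log r-\mathbb E\log\{t_2+r(1-t_2)\}-2\,\mathbb E\log\{t_3+r(1-t_3)\}.$$

The convergence is uniform over candidate hazards in a compact interval of $(0,\infty)$. The limit is strictly concave in $\log r$, and its derivative at $r=1$ is $1-\tfrac12-\tfrac24=0$. So the target of the estimator tends to "no closure effect", whatever the true ratio is.

### 1.2 Related work

Relational event models [4, 12] allow rich feedback but take the risk set as given. Juozaitienė and Wit [11] show that unmodeled heterogeneity creates spurious triadic effects in these models. Dano, Graham and Sbai Sassi [7] and Gao and Niu [10] separate network effects from fixed effects in discrete-time panels of links. With one covariate state, our problem reduces to the classical comparison of truncated and censored exponential samples [8].

Our estimating equations adapt two ideas from panel data. One is the quasi-differencing of Chamberlain [5] and Wooldridge [15], which divides an outcome by its modeled rate. The other is the forward deviation of Arellano and Bover [2]. Related constructions handle event-dependent exposures in case series [9], and identify mixed hazard models whose covariate paths are sufficiently rich [13].

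The closest general theory is that of Bonhomme, Dano and Graham [3]. For independent panel units, they characterize all moments that are robust to feedback and heterogeneity, and they derive efficiency bounds when those moments identify the parameter. In our model we prove identification, allow dependence across the whole network, and find the minimax order of the loss. We know of no earlier result relating that loss to the number of states a covariate can traverse.

### 1.3 Contributions

Section 2 defines the model and the *depth* of a covariate state. Section 3 gives an estimator whose target is the true hazard in every sample. For first interactions, this removes the conditional independence and identification assumptions from Theorem 3 of [6].

Section 4 proves the main result, a pair of matching nonasymptotic bounds governed by depth. Section 5 shows that the dependence on depth disappears without feedback, and that it persists when the feedback rule is known.

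### 1.4 Technical notes

A pair that has interacted is known to be related, so ordinary counting process methods apply to its later interactions. We therefore study first interactions, and we do not assume that their hazards share parameters with those of repeat interactions. The letter $p$ indexes the unordered pairs of a finite actor set $V$.

## 2 Relationship Processes with Feedback

Fix a state space $\{1,\dots,L\}$ and a reflexive, transitive relation $\preceq$ on it. We read $s\preceq r$ as "state $r$ may follow state $s$". The relation may hold for all $s$ and $r$, in which case it imposes nothing.

**Definition 1** (Feedback process). *On a filtered probability space, each pair has a relationship indicator $R_p$, a covariate process $X_p$, and a stopping time $\tau_p\in(0,\infty]$ at which it first interacts. Put $J_p(t)=R_p\mathbf 1\{\tau_p\ge t\}$. We require the following.*

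*(F1) $R_p\in\{0,1\}$ is $\mathcal F_0$-measurable, and $X_p$ is predictable with values in $\{1,\dots,L\}$.*

*(F2) No two finite $\tau_p$ coincide, and for hazards $\lambda_1,\dots,\lambda_L\in[\lambda_-,\lambda_+]\subset(0,\infty)$ the processes*
$$M_p(t)=\mathbf 1\{\tau_p\le t\}-\int_0^t\lambda_{X_p(v)}J_p(v)\,dv$$
*are martingales.*

*(F3) $X_p(t)\preceq X_p(t')$ whenever $t\le t'\le\tau_p\wedge T$.*

The graph $R$ is arbitrary. The covariates may depend in any unknown way on $R$ and on the past of the whole network. The investigator observes all covariate paths on $[0,T]$ and the times $\tau_p\le T$. We call the pairs with $\tau_p\le T$ *active*. Write

$$\mu_s=1/\lambda_s,\qquad B=\lambda_+/\lambda_-,\qquad \delta=\min(1,\lambda_-T).$$

We use one standard fact repeatedly [1]. For bounded predictable $h_p$, the sum $\sum_p\int_0^Th_p\,dM_p$ has mean zero and

$$\mathbb E\Big(\sum_p\int_0^Th_p\,dM_p\Big)^2=\mathbb E\sum_p\int_0^Th_p^2\,\lambda_{X_p}J_p\,dt.\tag{1}$$

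**Definition 2** (Depth). *The depth $\ell_s$ is the largest $\ell$ for which there are distinct states $s=s_1\preceq s_2\preceq\dots\preceq s_\ell$.*

Some common cases, with depth measured from the baseline state, are:

| Covariates | Depth |
|---|---|
| Fixed attributes | $1$ |
| Indicator of a common collaborator | $2$ |
| Increasing count capped at $L$ levels | $L$ |
| $d$ indicators that can only switch on | $d+1$ |
| $d$ indicators that can switch on and off | $2^d$ |

Define the exposure in state $s$ and its associated means by

$$E_s(t)=\sum_p\int_0^t\mathbf 1\{X_p=s\}J_p\,dv,\qquad \bar E_s=\mathbb E\,E_s(T),\qquad n_s=\lambda_s\bar E_s.$$

Thus $n_s$ is the expected number of first interactions in state $s$. It is also the oracle's Fisher information for $\log\lambda_s$. States with $n_s=0$ are almost surely irrelevant, and we discard them.

**Definition 3** (Balance). *For $\kappa\ge2$, let $\Omega_\kappa$ be the event that, for every $s$,*
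$$E_s(T)\le\kappa\bar E_s\qquad\text{and}\qquad E_s\big((1-1/\kappa)T\big)\ge\bar E_s/\kappa.$$

On $\Omega_\kappa$, each exposure is comparable to its mean and is not confined to the very end of the window. Different states may still have exposures of very different orders.

The oracle estimates $\lambda_s$ by the number of first interactions in state $s$ divided by $E_s(T)$. By (1), its mean squared relative error on $\Omega_\kappa$ is at most $\kappa^2/n_s$. This is our benchmark.

## 3 A Sparsity-Invariant Estimator

The exposure of silent related pairs is hidden. We remove it by using predictable weights that integrate to zero along every covariate path. Let

$$H_{ps}(t)=\int_0^t\mathbf 1\{X_p=s\}\,dv,\qquad K_{ps}(t)=\Big(1-\frac tT\Big)H_{ps}(t).$$

The function $K_{ps}$ vanishes at $0$ and at $T$. Its derivative is

$$k_{ps}(t)=\Big(1-\frac tT\Big)\mathbf 1\{X_p(t)=s\}-\frac{H_{ps}(t)}T\in[-1,1].$$

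For a candidate value $m\in\mathbb R^L$ of $\mu$, define

$$\Psi_s(m)=\sum_{p\text{ active}}\Big[k_{ps}(\tau_p)\,m_{X_p(\tau_p)}-K_{ps}(\tau_p)\Big].\tag{2}$$

The equations $\Psi(m)=0$ are linear. They use only the active pairs, and only up to their first interactions.

To cover samples in which these equations are poorly conditioned, let $\Pi$ be the projection onto the box $[1/\lambda_+,1/\lambda_-]^L$. The *bridge estimator* $\hat m$ is any measurable choice of a solution of $m=\Pi(m-\Psi(m))$. A solution exists by Brouwer's theorem, and any root of $\Psi$ in the box is one. Because $\Pi$ acts coordinatewise and $\mu$ lies in the box,

$$(\hat m_s-\mu_s)\,\Psi_s(\hat m)\le0\quad\text{for every }s.\tag{3}$$

### 3.1 Superpopulation stability

For the analysis, define

$$G_{sr}=\sum_p\int_0^Tk_{ps}\mathbf 1\{X_p=r\}J_p\,dt,\qquad \Xi_{sr}=\mu_r\sum_p\int_0^Tk_{ps}\mathbf 1\{X_p=r\}\,dM_p,$$

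and $b_s=\sum_{p\text{ active}}K_{ps}(\tau_p)$.

**Lemma 1.** *Let $u_r=m_r/\mu_r-1$. Almost surely:*

*(a) $\sum_rG_{sr}=b_s$, and $\Psi(m)=Gu+\Xi(\mathbf 1+u)$ for all $m$.*

*(b) For $r\ne s$ we have $-E_r(T)\le G_{sr}\le0$, and $G_{sr}=0$ unless $s\preceq r$.*

*Proof.* The row sum equals $\sum_pR_pK_{ps}(\tau_p\wedge T)$. Silent pairs contribute nothing because $K_{ps}(T)=0$, and active pairs have $R_p=1$. So the row sum is $b_s$. By (F2), the first terms in (2) sum to $\sum_r(G_{sr}+\Xi_{sr})(1+u_r)$. Subtracting $b_s$ gives (a).

For $r\ne s$,
$$G_{sr}=-\sum_p\int_0^T\frac{H_{ps}}T\,\mathbf 1\{X_p=r\}J_p\,dt.$$
Now $0\le H_{ps}\le T$, and the integrand vanishes unless the pair was in state $s$ earlier. With (F3), this gives (b). □

The next result is the estimating-equation form of the stability criterion of [6].

**Theorem 1** (Stability and identification). *For every feedback process on every actor set, $\mu$ is the unique solution of $\mathbb E\Psi(m)=0$. In particular, the law of the observed data determines the hazard of every state with $n_s>0$.*

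*Proof.* Since $\mathbb E\Xi=0$, Lemma 1 gives $\mathbb E\Psi(m)=(\mathbb EG)u$. The matrix $\mathbb EG$ has nonpositive off-diagonal entries, and its row sums are
$$\mathbb Eb_s=\mathbb E\sum_p\int_0^TK_{ps}\lambda_{X_p}J_p\,dt.$$
These are positive, because a pair with positive exposure in state $s$ has $K_{ps}>0$ on an interval before $\tau_p\wedge T$. Hence $\mathbb EG$ is strictly diagonally dominant, and so invertible. □

## 4 Main Result: Depth Theorem

Fix $\preceq$, $T$, $\lambda_\pm$ and $\kappa$. Let $\mathcal P_s(n)$ be the class of feedback processes, on any finite actor set, with $n_s\ge n$ and $\mathbb P(\Omega_\kappa)\ge9/10$. The *minimax error* $\varepsilon_s(n)$ is the infimum of the numbers $x$ for which some estimator $\tilde m_s$ satisfies

$$\mathbb P\big(|\tilde m_s/\mu_s-1|>x\big)\le\tfrac15\qquad\text{throughout }\mathcal P_s(n).$$

The competing estimators may use all observed data, including the covariates of silent pairs.

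**Theorem 2** (Depth theorem). *There are constants $c,C>0$, depending only on $L$, $B$ and $\kappa$, such that the following hold.*

*(a) For every feedback process and every state $s$, the bridge estimator satisfies*
$$\mathbb E\Big[\Big(\frac{\hat m_s}{\mu_s}-1\Big)^2\mathbf 1_{\Omega_\kappa}\Big]\le\frac{C}{n_s\,\delta^{\ell_s+1}}.$$

*(b) If $\lambda_+T\le1$, $B\ge2$ and $\kappa\ge2(2e)^L$, then for all $n>0$,*
$$c\,\min\Big\{1,\frac1{n\,\delta^{\ell_s+1}}\Big\}\le\varepsilon_s(n)^2\le C\,\min\Big\{1,\frac1{n\,\delta^{\ell_s+1}}\Big\}.$$

For a fixed window, every hazard is therefore estimated at its own oracle rate, even if other states are much rarer. When interactions are rare, uniformly consistent estimation is possible exactly when $n\delta^{\ell_s+1}\to\infty$. The oracle needs only $n\to\infty$. The bridge estimator attains the minimax order in all states at once, without knowing $\preceq$ or $\kappa$.

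### 4.1 The upper bound

An error in one state passes backward to the states that precede it. The following lemma bounds the amplification. Its proof is in the appendix.

**Lemma 2.** *Let $w_1,\dots,w_L>0$ and $0<\eta\le1$. Suppose that a matrix $Q$ has row sums $\sum_rQ_{sr}\ge\eta w_s$. For $r\ne s$, suppose that $-w_r\le Q_{sr}\le0$, with $Q_{sr}=0$ unless $s\preceq r$. Then $Q$ is invertible and*
$$0\le(Q^{-1})_{sr}\le\min\Big\{\frac1{\eta w_r},\ \frac{(L/\eta)^{\ell_s}}{w_s}\Big\}\le\Big(\frac{L^{\ell_s}}{\eta^{\ell_s+1}w_sw_r}\Big)^{1/2}.$$

*Proof of Theorem 2(a).* We first bound the row sums of $G$ from below. For $0\le\sigma\le T$,

$$\int_0^\sigma K_{ps}\,dt+\frac{T-\sigma}2K_{ps}(\sigma)=\frac T2\int_0^\sigma\Big(1-\frac tT\Big)^2\mathbf 1\{X_p=s\}\,dt.$$

Indeed, both sides vanish at $\sigma=0$ and have the same derivative almost everywhere. Take $\sigma=\tau_p\wedge T$ and sum over related pairs. With $A_s=\sum_p\int_0^TK_{ps}J_p\,dt$, we obtain

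$$A_s+\frac T2b_s\ge\frac{T\bar E_s}{2\kappa^3}\qquad\text{on }\Omega_\kappa.$$

By (F2), $b_s\ge\lambda_-A_s+Z_s$, where $Z_s=\sum_p\int_0^TK_{ps}\,dM_p$. Set

$$\zeta_s=\frac{|Z_s|}{1+\lambda_-T/2},\qquad w_s=\kappa\bar E_s,\qquad\eta=\frac\delta{3\kappa^4}.$$

Eliminating $A_s$ from the two inequalities gives

$$b_s+\zeta_s\ge\frac{\lambda_-T}{2+\lambda_-T}\cdot\frac{\bar E_s}{\kappa^3}\ge\eta w_s\qquad\text{on }\Omega_\kappa.$$

By Lemma 1, the matrix $Q=G+\operatorname{diag}(\zeta)$ therefore satisfies the hypotheses of Lemma 2 on $\Omega_\kappa$.

Now let $u_r=\hat m_r/\mu_r-1$. Both $|u_r|$ and $1+u_r$ lie in $[0,B]$. Write $|u|$ for the vector of absolute values. If $u_s\ne0$, then Lemma 1 and (3) give

$$(G|u|)_s\le\operatorname{sign}(u_s)\,(Gu)_s\le B\sum_r|\Xi_{sr}|.$$

If $u_s=0$, the left side is nonpositive. In both cases

$$(Q|u|)_s\le\xi_s:=B\Big(\sum_r|\Xi_{sr}|+\zeta_s\Big).$$

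On $\Omega_\kappa$ the matrix $Q^{-1}$ is entrywise nonnegative, so $|u|\le Q^{-1}\xi$. Lemma 2 and the Cauchy–Schwarz inequality yield

$$w_su_s^2\,\mathbf 1_{\Omega_\kappa}\le\Big(\frac L\eta\Big)^{\ell_s+1}\sum_r\frac{\xi_r^2}{w_r}.\tag{4}$$

It remains to bound the noise. We have
$$\int_0^\sigma k_{ps}^2\,dt\le\int_0^\sigma|k_{ps}|\,dt\le2H_{ps}(\sigma),\qquad\int_0^\sigma K_{ps}^2\,dt\le T^2H_{ps}(\sigma).$$
So (1) gives
$$\sum_r\mathbb E\,\Xi_{sr}^2\le\frac{2\bar E_s}{\lambda_-},\qquad\mathbb E\zeta_s^2\le\frac{\lambda_+T^2\bar E_s}{(\lambda_-T/2)^2}=\frac{4B\bar E_s}{\lambda_-}.$$

Hence $\mathbb E\xi_s^2\le4B^2(L+2B)\bar E_s/\lambda_-$. Taking expectations in (4) and using $n_s\le\lambda_+w_s/\kappa$ proves (a). □

The upper bound in (b) follows from (a), Markov's inequality, and the deterministic bound $|u_s|\le B$.

### 4.2 The lower bound

We use the two-point method [14]. In one process the covariate has no effect on the hazard. In the other it has a log-linear effect. The two processes are matched so that active pairs distinguish them only through the waiting time in the deepest state.

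*Proof of the lower bound in Theorem 2(b).* Put $\ell=\ell_s$, $\lambda=\lambda_+$ and $a=\lambda T=B\delta\le1$. Fix distinct states $s=s_1\preceq\dots\preceq s_\ell$. Since $\varepsilon_s(n)$ is nonincreasing in $n$, it suffices to treat $na^{\ell+1}\ge C_0$, where $C_0\ge1$ is a large constant depending on $L$.

Choose an actor set whose number of pairs $N$ is large enough that $\rho=e^2n/(Na)\le1/6$. Set

$$\theta=\frac1{5\ell\sqrt{N\rho a^{\ell+2}}}=\frac1{5e\ell\sqrt{na^{\ell+1}}},\qquad z=1-\theta.$$

Then $\ell\theta\le1/2$, so $z^\ell\ge1/2$.

*Construction.* Under each hypothesis $h\in\{0,1\}$ the pairs are independent, and each is related with probability $\rho_h$. A related pair starts in $s_1$. In state $s_j$ it interacts at rate $\lambda_{h,j}$ and, if $j<\ell$, moves to $s_{j+1}$ at rate $q_{h,j}$. Its covariate stops moving once it interacts. The parameters are as follows.

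| | $\rho_h$ | $\lambda_{h,j}$ | $q_{h,j}$ |
|---|---|---|---|
| $h=0$ | $\rho$ | $\lambda$ | $\lambda(z+\dots+z^j)$ |
| $h=1$ | $\rho/z$ | $\lambda z^j$ | $\lambda(1+\dots+z^{j-1})$ |

Put $q_{h,\ell}=0$. All hazards lie in $[\lambda/2,\lambda]\subset[\lambda_-,\lambda_+]$.

Let $F_h$ be the subprobability law of a pair's observed record on the event that it is active. Let $S_h$ be the corresponding law on the event that it is related but silent. Write $|\cdot|$ for total mass and $D$ for the point mass at the silent record with constant path $s_1$. We assign unrelated pairs the subprobability law

$$S_{1-h}+c_hD,\qquad c_h=1-\rho_h-|S_{1-h}|\ge1-3\rho\ge\tfrac12.$$

This has the required mass $1-\rho_h$. With left-continuous covariate paths, both processes satisfy (F1)–(F3). The observed law of one pair is

$$P_h=F_h+S_0+S_1+c_hD.\tag{5}$$

*Membership in $\mathcal P_s(n)$.* Under both hypotheses $\rho_h\lambda_{h,1}=\rho\lambda$, and the total rate of leaving $s_1$ is at most $2\lambda$. Hence $n_s\ge N\rho ae^{-2}=n$.

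Every total exit rate is at most $\ell\lambda$. So the probability that a pair is at risk in state $s_j$ at time $t$ equals
$$\rho_h\Big(\prod_{i<j}q_{h,i}\Big)\frac{t^{j-1}}{(j-1)!}$$
times a factor in $[e^{-\ell},1]$. Since $q_{h,i}\ge\lambda/2$ for $i<\ell$, it follows that

$$\mathbb E\,E_{s_j}(T/2)\ge(2e)^{-\ell}\bar E_{s_j},\qquad\bar E_{s_j}\ge c_L\,TN\rho a^{\ell-1}\ge c_L\,TC_0,$$

where $c_L>0$ depends only on $L$. Each exposure is a sum of independent variables in $[0,T]$, so its variance is at most $T$ times its mean. By Chebyshev's inequality, for large $C_0$ all exposures at times $T/2$ and $T$ are within a factor 2 of their means with probability at least $9/10$. That event is contained in $\Omega_\kappa$.

*Distance between the hypotheses.* Consider an active record that ends in $s_j$ after holding times $t_1,\dots,t_j$. Its density under $F_h$ is

$$\Big[\rho_h\,\lambda_{h,j}\prod_{i<j}q_{h,i}\Big]\exp\Big(-\sum_{i\le j}(q_{h,i}+\lambda_{h,i})\,t_i\Big).$$

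The bracket does not depend on $h$, because $q_{1,i}=q_{0,i}/z$. For $i<\ell$, the exit rate $q_{h,i}+\lambda_{h,i}=\lambda(1+\dots+z^i)$ does not depend on $h$ either.

Thus $dF_1/dF_0=1$ except on records that end in $s_\ell$. On those records the ratio is
$$\exp\{\lambda(1-z^\ell)t_\ell\}\in[1,\,1+2\ell\theta a].$$
Since $q_{0,i}\le i\lambda$, they have $F_0$-mass at most $\rho a^\ell$. Therefore

$$I:=\int\Big(\frac{dF_1}{dF_0}-1\Big)^2dF_0\le4\ell^2\theta^2\rho a^{\ell+2}.$$

By (5), $c_1-c_0=|F_0|-|F_1|$, and the square of this difference is at most $I$ by the Cauchy–Schwarz inequality. It follows that
$$\chi^2(P_1\|P_0)\le I+I/c_0\le3I.$$
The Kullback–Leibler divergence between the two laws of the whole sample is then at most $3NI\le12/25$. By Pinsker's inequality, their total variation distance is below $1/2$.

Finally, the two values of $\mu_s$ have ratio $z=1-\theta$. No number is within relative error $x<\theta/2$ of both. An estimator attaining such an $x$ would give a test whose two error probabilities sum to at most $2/5$, which is impossible. Hence $\varepsilon_s(n)\ge\theta/2$, as required. □

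**Remark 1.** Both hypotheses lie in the one-parameter family $\log\lambda_{s_j}=\log\lambda+j\log z$. So a log-linear specification does not lower the exponent for a capped count. Nor does it help for $d$ reversible indicators, since we can order their states by binary expansion, which makes $j$ affine in the indicators. For example, suppose that the firm and zipcode indicators of [6] can change in both directions with unrestricted feedback. Then a three-coefficient model for first collaborations has worst-case inflation of order $\delta^{-5}$.

**Remark 2.** Run the construction with $\ell=\infty$ and any $z\in[1/2,1)$. There is then no last state, so $F_0=F_1$ and $P_0=P_1$. For an uncapped count, "no effect" and the log-linear hazard $\lambda z^j$ can produce exactly the same data. Theorem 1 therefore does not extend to countably many states.

### 4.3 Example: triadic closure

In the running example, balance can be verified directly.

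**Corollary 1.** *Fix $T$, the hazards, and a degree bound $\Delta$. Consider any sequence of relationship graphs with maximum degree at most $\Delta$ whose number of triangles $\nu$ tends to infinity. Then $\hat m_1/\hat m_2=\lambda_2/\lambda_1+O_P(\nu^{-1/2})$.*

*Proof.* Give each relationship an independent unit-rate Poisson process on $[0,T]\times[0,\lambda_+]$. Let it interact at its first point $(t,y)$ with $y\le\lambda_{X_p(t)}$.

Greedily choose at least $\nu/(3\Delta)$ edge-disjoint triangles. In each, consider the event that two specified sides have a point in $[0,T/4]\times[0,\lambda_-]$ and the third has no point before $T/2$. These events are independent, have a fixed positive probability, and each adds at least $T/4$ to $E_2(T/2)$. On the other hand, $E_2(T)\le3T\nu$ always.

Similarly, choose an induced matching of at least $|R|/(2\Delta^2)$ relationships, where $|R|$ is the number of relationships. Each adds $T/2$ to $E_1(T/2)$ if no relationship at either endpoint has a point before $T/2$. These events are independent and have probability bounded below. On the other hand, $E_1(T)\le T|R|$.

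Hence $n_2\asymp\nu$ and $n_1\asymp|R|\ge\nu/\Delta$, and $\mathbb P(\Omega_\kappa)\to1$ for some fixed $\kappa$. Apply Theorem 2(a). □

The closure effect can thus be separated from arbitrary clustering in the hidden graph, using a single network in which no pair need interact twice.

## 5 Sources of the Efficiency Loss

### 5.1 Moving covariates without feedback

If the covariate paths are $\mathcal F_0$-measurable, the model is a CIR process and the truncated likelihood is valid. In that case the exponent does not depend on depth.

**Proposition 1.** *Suppose that the covariate paths are $\mathcal F_0$-measurable and $\lambda_+T\le1$. Let $\mathcal I^{tr}$ and $\mathcal I^{or}$ be the truncated and oracle Fisher information matrices for the log hazards. Then $\mathcal I^{tr}\ge c\,\delta^2L^{-2}\,\mathcal I^{or}$ as quadratic forms, for an absolute constant $c>0$.*

*Proof.* Information adds over pairs, so fix one related pair, its path, and a direction $v\in\mathbb R^L$. Use the cumulative hazard $x\in[0,a]$ as the time variable, where $\delta\le a\le1$. Let $f(x)$ be the coordinate of $v$ at the current state, and let $\|\cdot\|$ be the norm of $L^2[0,a]$.

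The oracle information in direction $v$ is $\int_0^af^2e^{-x}dx\le\|f\|^2$. The truncated score is
$$g(x)=f(x)-\int_0^xf-\gamma$$
for a centering constant $\gamma$. So the truncated information is $\int_0^ag^2e^{-x}dx\ge\|g\|^2/e$.

Solving for $f$ gives
$$f(x)=\gamma e^x+g(x)+\int_0^xe^{x-y}g(y)\,dy.$$
By Young's inequality, $\|f-\gamma e^x\|\le e\|g\|$.

The function $\gamma e^x$ is monotone, with slope at least $|\gamma|$ in absolute value. A level set of $f$ of measure $\alpha$ therefore contributes at least $\gamma^2\alpha^3/12$ to $\|f-\gamma e^x\|^2$. There are at most $L$ level sets, so by convexity
$$\frac{\gamma^2a^3}{12L^2}\le e^2\|g\|^2.$$
Hence $\|f\|\le e\|g\|+e|\gamma|\sqrt a\le30(L/a)\|g\|$, which proves the claim. □

The case $\ell=1$ of the construction in Section 4.2 has constant covariates, so the exponent 2 cannot be improved.

### 5.2 Feedback through a known rule

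In Section 4.2 the law of the covariates was unknown. A loss exponential in depth also occurs when the covariate is a known function of the observed network. Consider the capped preferential attachment covariate

$$X_p(t)=\min\{L,\ 1+\text{number of other pairs that share an actor with }p\text{ and interact before }t\}.$$

**Proposition 2.** *Fix $L$. For all sufficiently small $\lambda T$, there are two feedback processes with this covariate and with hazards in $[\lambda/(L+1),\lambda]$ such that:*

- *both have $n_1\asymp(\lambda T)^{-L}$;*
- *their values of $\lambda_1$ differ by a factor of 2;*
- *their observed laws are within total variation distance $1/2$.*

*Proof.* Take $N=\lfloor(e\lambda T)^{-(L+1)}/2\rfloor$ independent groups, each consisting of a center and $2L$ other actors. In the first process, each center is related to a uniformly random set of $L$ of these actors, and all hazards equal $\lambda$. In the second, it is related to all $2L$, and
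$$\lambda_{j+1}=\lambda\,\frac{L-j}{2L-j},\qquad0\le j<L.$$
There are no other relationships.

After $j<L$ interactions in a group, the next occurs at rate $(L-j)\lambda$ in both processes. In both, the new partner is uniform among the remaining actors. The observed histories of a group can therefore be coupled to agree unless the second process produces an $(L+1)$st interaction.

The total rate never exceeds $L\lambda$, so this event has probability at most
$$(L\lambda T)^{L+1}/(L+1)!\le(e\lambda T)^{L+1}.$$
A union bound over groups gives the total variation bound. Finally, $n_1=N(1-e^{-L\lambda T})$ in both processes. □

## 6 Discussion

Sparsity-invariant inference does not require conditionally independent pairs. Its cost is set by how far the covariates can move before a pair reveals that it is related. Each additional state along the way multiplies the worst-case variance by a factor of order $1/\delta$. When interactions are rare, a longer observation window can therefore be worth much more than a larger set of actors.

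The results have three limitations.

- **The theorem is a worst-case statement about orders.** We have not optimized the dependence of the constants on $L$, $B$ and $\kappa$. For known feedback rules, Proposition 2 gives exponent $L$ where the general upper bound gives $L+1$. We have not closed this gap.

- **Relationships must be binary.** With arbitrary pair-specific rates, identification fails. Suppose that pairs have rates $\alpha$ and $\beta$ with equal probability, and that the covariate has no effect. Let $\alpha$-pairs move from state 1 to state 2 at rate $\beta$, and let $\beta$-pairs move from state 1 to state 3 at rate $\alpha$. Both kinds leave state 1 at total rate $\alpha+\beta$, so they remain equally likely there. The data then have the law of a feedback process with hazards $(\alpha+\beta)/2$, $\alpha$ and $\beta$. No method that is robust to unrestricted pair effects can therefore recover the hazards in Theorem 1.

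- **The hazard model must be correct.** As in Theorem 3 of [6], the conditional model for interactions is assumed to hold. Finitely many time periods can be included in the state, but an unspecified baseline hazard is outside our results.

## A Proof of Lemma 2

The matrix $Q$ is strictly diagonally dominant, hence invertible. Fix $r$, let $x$ be the $r$th column of $Q^{-1}$, and let $\beta_s\ge\eta w_s$ be the $s$th row sum of $Q$. Then

$$\beta_sx_s=\mathbf 1\{s=r\}+\sum_{j\ne s}|Q_{sj}|\,(x_j-x_s).\tag{6}$$

At a coordinate where $x$ is smallest, the right side is nonnegative. Hence $x\ge0$.

At a coordinate $s$ where $x$ is largest, $x_s>0$ because $x\neq0$, and (6) gives $\beta_sx_s\le\mathbf 1\{s=r\}$. So this coordinate is $r$, and every entry of $x$ is at most $1/(\eta w_r)$.

For the second bound, put $y_s=w_sx_s$. Dropping the nonpositive terms in (6) and using $|Q_{sj}|\le w_j$ gives

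$$y_s\le\frac1\eta\Big(\mathbf 1\{s=r\}+\sum_{j:\ s\preceq j,\ x_j>x_s}y_j\Big).$$

Substitute this inequality into itself repeatedly. The value of $x$ increases strictly at each step, so no state repeats and the substitution terminates. The result bounds $y_s$ by the sum of $\eta^{-k}$ over chains of distinct states $s=s_1\preceq\dots\preceq s_k=r$.

Every such chain has $k\le\ell_s$, and there are at most $L^{k-1}$ chains of length $k$. Therefore
$$y_s\le\ell_sL^{\ell_s-1}\eta^{-\ell_s}\le(L/\eta)^{\ell_s}.$$
The last inequality of the lemma holds because the minimum of two positive numbers is at most their geometric mean. □
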